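# k-Means Clustering with Distance-Based Privacy via a Greedy Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Epasto, Mirrokni, Narayanan and Zhong showed that Euclidean $k$-means and $k$-median have constant-factor approximations under distance-based privacy, with additive error governed by the privacy radius $\rho$. We give a short proof of their theorem. We perturb the points, cover the perturbed points greedily by $O(k\log n)$ balls of a single radius, and cluster privately inside each ball. The proof uses no quadtrees and no coreset machinery. It also yields pure privacy and removes all dependence on the radius $\Lambda$ of the space.

## 1 Introduction

The $k$-means and $k$-median problems ask for a set $C$ of $k$ centers minimizing $\mathrm{cost}(X;C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$, with $p=2$ and $p=1$ respectively. Write $\mathrm{OPT}(X)$ for the minimum. For data in a ball of radius $\Lambda$, differentially private (DP) algorithms approximate both objectives within a constant factor, up to an additive error proportional to $\Lambda^p$ [8, 12].

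When only the precise location of a point is sensitive, it is enough to hide displacements of length at most $\rho$. Epasto, Mirrokni, Narayanan and Zhong [6] studied clustering under this requirement, called dist-DP, and proved that $\Lambda^p$ can then essentially be replaced by $\rho^p$. Their proof first builds a crude private clustering across all scales and then refines it. We ask how much of this construction is needed, and find that a non-private greedy cover of the noisy points, at one scale, can replace the crude clustering entirely.

### 1.1 Our Results

**Theorem 1.1.** *Let $n,k,d$ be positive integers, $\rho>0$, $\varepsilon\in(0,1]$ and $p\in\{1,2\}$. The following polynomial-time algorithms exist. Each takes any dataset $X$ of $n$ points in $\mathbb R^d$ and outputs a set $C$ of $k$ centers.*

*(a) For $\beta\in(0,\frac12]$, an $(\varepsilon,0,\rho)$-dist-DP algorithm such that, with probability at least $1-\beta$,*
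$$\mathrm{cost}(X;C)\le O(1)\cdot\mathrm{OPT}(X)+\mathrm{poly}\left(k,d,\log n,\tfrac1\varepsilon,\log\tfrac1\beta\right)\cdot\rho^p .$$

*(b) For $\delta\in(0,1]$, an $(\varepsilon,\delta,\rho)$-dist-DP algorithm such that, with probability one,*
$$\mathrm{cost}(X;C)\le O(1)\cdot\mathrm{OPT}(X)+\mathrm{poly}\left(k,d,\log n,\tfrac1\varepsilon,\log\tfrac1\delta\right)\cdot\rho^p .$$

This contains Theorem 1.1 of [6], which assumes that the data lie in a ball of radius $\Lambda$ and lets the polynomial depend on $\log(\Lambda/\rho)$ as well.

As in [6], one subroutine is ordinary DP clustering in a ball. We need only a weak version of it, which Appendix A proves directly. With that appendix, the only outside results used are the basic facts on privacy in Section 2.1 and a non-private constant-factor approximation.

### 1.2 Other Related Work

**Distance-based privacy:** The closest work is [6], and we keep a central idea from it. Points are grouped according to their *noisy* positions. The *true* points of each small group go to an ordinary DP algorithm, and the other points are represented by their noisy copies. Our contribution is the choice of groups and the short analysis it permits.

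**$k$-Clustering:** The analysis of greedy covering is classical, and greedy selection of heavy balls was used for $k$-center with outliers in [1]. Private versions of greedy covering appear in [7, 10]. Weighting private centers by noisy counts, as in Lemma 5.1, is standard [10, 12]. The sources of the ideas in Appendix A are listed there.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a tuple of points of public length. Two datasets are *adjacent* if they differ in one entry, and *$\rho$-adjacent* if the two values of that entry are also within distance $\rho$. An unordered dataset is first listed in uniformly random order. The listings of adjacent multisets can be coupled to be adjacent tuples, so our guarantees cover that convention too.

**Definition 2.1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta,\rho)$-dist-DP* if
$$\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in S)+\delta$$
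for all $\rho$-adjacent $X,X'$ and all events $S$. It is *$\varepsilon$-DP* if this holds with $\delta=0$ for all adjacent $X,X'$.

We use three standard facts, valid for either adjacency relation [4, 5].

- **Laplace mechanism.** If a vector changes by at most $\Delta$ in $\ell_1$ norm between adjacent inputs, adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to its coordinates gives privacy $(\varepsilon,0)$. The noise satisfies $\mathbb P(|\mathrm{Lap}(\lambda)|>t\lambda)=e^{-t}$.
- **Composition.** Privacy parameters add under adaptive composition.
- **Post-processing.** Any function of a private output is equally private.

### 2.2 k-Means and k-Median Clustering

Norms are Euclidean unless stated otherwise, and $B(a,R)$ is a closed ball. Every $O(1)$ is an absolute constant. Running times count operations on real numbers.

**Theorem 2.2** (non-private clustering, e.g. [9]). *For an absolute constant $\alpha$, a deterministic polynomial-time algorithm finds, for any finite multiset $Y\subset\mathbb R^d$, a set of $k$ centers of cost at most $\alpha\cdot\mathrm{OPT}(Y)$.*

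**Theorem 2.3** (ordinary private clustering, with extra centers). *For $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12]$, there is a polynomial-time $\varepsilon$-DP algorithm that maps a dataset $Z$ of $m$ points in the unit ball to a nonempty set $F$ of at most $U$ points. With probability at least $1-\beta$,*
$$\mathrm{cost}(Z;F)\le O(1)\cdot\mathrm{OPT}(Z)+U.$$
*Here $U=\mathrm{poly}(k,d,\log m,\frac1\varepsilon,\log\frac1\beta)$.*

This follows by taking the union of $O(\log\frac1\beta)$ runs of the pure DP algorithm of [8]. Appendix A gives a direct proof.

## 3 Technical Overview and Roadmap

We build a private multiset $Y$ that can be matched to $X$ at small cost, and then cluster $Y$ non-privately.

Under dist-DP, we can publish every point up to an error $r$ proportional to $\rho$. Taking these noisy points as $Y$ could cost $nr^p$, which is too much. However, a point farther than $r$ from the optimal centers already contributes $r^p$ to the optimum, and all other points lie in $k$ balls of radius $r$. Hence a greedy cover by $O(k\log n)$ balls of radius $O(r)$ misses at most $\mathrm{OPT}(X)/r^p$ points. We can afford noisy copies of those. Inside each ball, ordinary DP has additive error proportional to $r^p$.

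The proof in [6] instead builds $O(\log n)$ random quadtrees, with different noise mechanisms at coarse and fine levels. It analyzes them level by level to obtain a $\mathrm{poly}(d)$-approximation, and then combines semi-coresets for three kinds of regions. Here Lemma 4.1 replaces the whole quadtree stage, all groups are treated alike, and the triangle inequality finishes the proof.

Section 4 constructs the cover, and Section 5 proves Theorem 1.1.

## 4 The Greedy Cover

Let $\tilde x_1,\dots,\tilde x_n\in\mathbb R^d$ and $r>0$ be given, and put $K=\lceil k\ln(2n)\rceil$.

**Algorithm Description:** Initially every index is ungrouped. In round $j$, consider the balls of radius $4r$ centered at ungrouped points $\tilde x_i$. Choose one, $B(a_j,4r)$, that contains the most ungrouped points, and let their indices form the group $I_j$. Stop after $K$ rounds, or earlier if nothing is left. Let $I_0$ be the set of indices still ungrouped.

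**Lemma 4.1.** *If $\|\tilde x_i-x_i\|\le r$ for all $i$, then $|I_0|\cdot r^p\le\mathrm{OPT}(X)$.*

*Proof.* Fix optimal centers $C^*$ for $X$. Let $b$ be the number of indices with $\mathrm{dist}(x_i,C^*)>r$, so that $b\,r^p\le\mathrm{OPT}(X)$.

Suppose a round starts with $u>b$ ungrouped indices. For at least $(u-b)/k$ of them, $x_i$ is within $r$ of one and the same optimal center. The corresponding points $\tilde x_i$ are within $4r$ of each other, so the round groups at least $(u-b)/k$ indices.

Thus each round multiplies $\max(u-b,0)$ by at most $1-1/k$. After $K$ rounds this integer is at most $ne^{-K/k}<1$. Hence $|I_0|\le b$. $\square$

## 5 From the Cover to k Centers

We first use Theorem 2.3 to produce a private substitute for the points in one ball.

**Lemma 5.1.** *For $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12]$, there is a polynomial-time $\varepsilon$-DP algorithm that maps $Z=(z_1,\dots,z_m)$ in a given ball of radius $R$ to a multiset of $m$ points. With probability at least $1-\beta$, this multiset has an ordering $y_1,\dots,y_m$ with*
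$$\sum_i\|z_i-y_i\|^p\le O(1)\cdot\mathrm{OPT}(Z)+WR^p,$$
*where $W=\mathrm{poly}(k,d,\log m,\frac1\varepsilon,\log\frac1\beta)$.*

The ordering is used only in the analysis and is never released.

*Proof.* Translate and scale to the unit ball. Obtain $F$ from Theorem 2.3 with parameters $\varepsilon/2$ and $\beta/2$. Project $F$ onto the ball, which cannot increase its cost.

Assign each point to its nearest center, breaking ties by a fixed rule. Let $n_f$ be the number of points assigned to $f\in F$, and release $\hat n_f=n_f+\mathrm{Lap}(4/\varepsilon)$. Choose nonnegative integers $w_f$ with sum $m$ that minimize $\sum_f|w_f-\hat n_f|$. (The objective is separable and convex, so allocating the $m$ units greedily is optimal.) Output $w_f$ copies of each $f$.

Given $F$, the counts have $\ell_1$ sensitivity $2$, so the algorithm is $\varepsilon$-DP by composition.

With probability at least $1-\beta/2$, every count has noise at most $\tau=\frac4\varepsilon\ln\frac{2U}\beta$ in absolute value. Since $(n_f)$ is a feasible choice of weights, we then have
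$$\sum_f|w_f-n_f|\le2\sum_f|\hat n_f-n_f|\le2U\tau .$$
So reassigning at most $U\tau$ points turns the nearest-center assignment into one with counts $(w_f)$. Each reassigned point costs at most $2^p\le4$. The total is at most $\mathrm{cost}(Z;F)+4U\tau$, and we may take $W=U+4U\tau$. $\square$

---

**Algorithm 1: dist-DP clustering**

1. Obtain $\tilde x_i$ by adding independent $\mathrm{Lap}(2\sqrt d\,\rho/\varepsilon)$ noise to each coordinate of $x_i$. Set $r=\frac{2d\rho}{\varepsilon}\ln\frac{2nd}{\beta}$.
2. Run the greedy cover on the points $\tilde x_i$, obtaining $I_0$ and the groups $I_j$ with centers $a_j$.
3. For each $j\ge1$, project the true points $X_j=(x_i)_{i\in I_j}$ onto $B(a_j,5r)$. Apply Lemma 5.1 in this ball, with parameters $\varepsilon/2$ and $\beta/(2K)$, to obtain $Y_j$.
4. Let $Y$ be the multiset union of $\{\tilde x_i:i\in I_0\}$ and all the $Y_j$. Return the centers $C$ that Theorem 2.2 finds for $Y$.

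---

Every step takes polynomial time. We now prove Theorem 1.1(a).

**Analysis of Privacy:** Moving a point by at most $\rho$ changes it by at most $\sqrt d\,\rho$ in $\ell_1$ norm, so Step 1 is $(\varepsilon/2,0,\rho)$-dist-DP. Fix any output of Step 1. This fixes the groups and their balls. Changing $x_i$ then changes at most one entry of one input to Lemma 5.1, and the projection keeps that input valid. So Step 3 is $\varepsilon/2$-DP. By composition and post-processing, Algorithm 1 is $(\varepsilon,0,\rho)$-dist-DP.

**Analysis of Accuracy:** With probability at least $1-\beta$, all $nd$ noise values in Step 1 are at most $r/\sqrt d$ in absolute value, and all calls in Step 3 succeed. Assume this happens. Then $\|\tilde x_i-x_i\|\le r$ for all $i$, so the projections in Step 3 move no point.

Put $y_i=\tilde x_i$ for $i\in I_0$, and index each $Y_j$ by $I_j$ using the ordering from Lemma 5.1. Let $D=(\sum_i\|x_i-y_i\|^p)^{1/p}$, and let $C^*$ be optimal for $X$. The groups are disjoint, so
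$$\sum_{j\ge1}\mathrm{OPT}(X_j)\le\sum_{j\ge1}\mathrm{cost}(X_j;C^*)\le\mathrm{OPT}(X).$$
Lemmas 4.1 and 5.1, with $W$ the largest value among the calls, now give
$$D^p\le|I_0|\,r^p+O(1)\sum_{j\ge1}\mathrm{OPT}(X_j)+KW(5r)^p\le O(1)\cdot\mathrm{OPT}(X)+KW(5r)^p.\tag{1}$$

For any center set $S$, we have $|\mathrm{dist}(x_i,S)-\mathrm{dist}(y_i,S)|\le\|x_i-y_i\|$. By the triangle inequality in $\ell_p$, the values $\mathrm{cost}(X;S)^{1/p}$ and $\mathrm{cost}(Y;S)^{1/p}$ differ by at most $D$. Applying this to $C$ and then to $C^*$,
$$\mathrm{cost}(X;C)^{1/p}\le D+\alpha^{1/p}\,\mathrm{cost}(Y;C^*)^{1/p}\le D+\alpha^{1/p}\left(\mathrm{OPT}(X)^{1/p}+D\right).$$
Together with (1), this yields
$$\mathrm{cost}(X;C)\le c\cdot\mathrm{OPT}(X)+V\rho^p\tag{2}$$
for an absolute constant $c$ and $V=O(KW(r/\rho)^p)=\mathrm{poly}(k,d,\log n,\frac1\varepsilon,\log\frac1\beta)$. This proves part (a).

**Removing the Failure Probability:** For part (b), we use the standard device of absorbing failures into $\delta$. Run Algorithm 1 with $\beta=\delta/4$ to get $C$, and apply Theorem 2.2 to $X$ to get $C'$. Output $C$ if $\mathrm{cost}(X;C)\le c\cdot\mathrm{cost}(X;C')+V\rho^p$, and output $C'$ otherwise.

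The cost is always at most $c\alpha\cdot\mathrm{OPT}(X)+V\rho^p$. The test passes whenever (2) holds, so on every input the output differs from that of Algorithm 1 with probability at most $\beta$. The modified algorithm is therefore $(\varepsilon,(1+e^\varepsilon)\beta,\rho)$-dist-DP, and $(1+e^\varepsilon)\beta\le\delta$. This completes the proof of Theorem 1.1. $\square$

## 6 Limitations and Open Problems

We have not optimized the constants or the polynomials. We also do not address the near-linear-time and parallel implementations that [6] describes alongside its main theorem. As in [6], treating the balls separately multiplies the additive error of the subroutine by roughly $k$. It would be interesting to avoid this factor with an equally short argument.

## References

[1] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

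[2] A. Chaturvedi, M. Jones, and H. L. Nguyen. Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error. In *AAAI*, 2022. arXiv:2105.15007.

[3] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4):211–407, 2014.

[6] A. Epasto, V. Mirrokni, S. Narayanan, and P. Zhong. k-Means clustering with distance-based privacy. In *NeurIPS*, 2023.

[7] D. Feldman, C. Xiang, R. Zhu, and D. Rus. Coresets for differentially private k-means clustering and applications to privacy in mobile sensor networks. In *IPSN*, 2017.

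[8] B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: Tight approximation ratios. In *NeurIPS*, 2020. arXiv:2008.08007.

[9] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

[10] M. Jones, H. L. Nguyen, and T. Nguyen. Differentially private clustering via maximum coverage. In *AAAI*, 2021. arXiv:2008.12388.

[11] K. Nissim and U. Stemmer. Clustering algorithms for the centralized and local models. In *ALT*, 2018. arXiv:1707.04766.

[12] U. Stemmer and H. Kaplan. Differentially private k-means with constant multiplicative error. In *NeurIPS*, 2018. arXiv:1804.08001.

## A Ordinary Private Clustering in a Ball

We prove Theorem 2.3. A reader who takes ordinary DP clustering as known, as [6] does, can skip this appendix.

We cover the data greedily at every scale, as in [10]. Each center is the noisy mean of a heavy hash bucket, as in [11, 12], and the hash is that of [3]. Tuning such a hash to lose a power of $k$ instead of a power of $n$ appears in [2].

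The *scales* are $s=1,\frac12,\dots,2^{-J}$, where $J=\lceil\log_2m\rceil$. Let $Q=2^\ell$ be the least power of two with $Q\ge12k$, and set
$$M=4mQ^4,\qquad T=\lceil Q^2\ln(2m)\rceil,\qquad\lambda=4\sqrt d\,(J+1)T/\varepsilon .$$
Write $v_+=\max(v,0)$.

**The Hash:** At scale $s$, independently draw $g_1,\dots,g_\ell\sim\mathcal N(0,I)$, uniform $\theta_1,\dots,\theta_\ell\in[0,1]$, and a uniformly random function $\pi:\mathbb Z^\ell\to\{1,\dots,M\}$, whose values are sampled as needed. Put
$$h(x)=\pi\left(\left(\left\lfloor\frac{\langle g_j,x\rangle}{2s}+\theta_j\right\rfloor\right)_{j\le\ell}\right).$$
If $\|x-y\|=ts$, each of the $\ell$ coordinates agrees with probability $\mathbb E(1-t|G|/2)_+$, where $G\sim\mathcal N(0,1)$. This is at least $1/2$ when $t\le1$, since $\mathbb E|G|\le1$. It is at most $1/t$, since the density of $G$ is below $1/2$. Hence
$$\mathbb P(h(x)=h(y))\ge1/Q\ \text{ if }t\le1,\qquad\mathbb P(h(x)=h(y))\le t^{-\ell}+1/M\ \text{ if }t>0.\tag{3}$$

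**Algorithm Description:** Start with $F=\{0\}$. For each scale $s$, reset $P=Z$ and perform $T$ rounds of the following.

1. Draw a fresh hash $h$, splitting $P$ into $M$ buckets. Release the size and vector sum of every bucket, with independent $\mathrm{Lap}(\lambda)$ noise on each coordinate.
2. Take the bucket of largest noisy size. Let $\hat a$ be its noisy sum divided by its noisy size, and add $\hat a$ to $F$.
3. Delete from $P$ all points within $18s$ of $\hat a$.

This takes polynomial time, and $|F|\le1+(J+1)T$.

**Analysis of Privacy:** Fix the hashes, which are independent of the data. Given the earlier releases, whether a point is still in $P$ depends only on that point. It contributes at most $1+\sqrt d\le2\sqrt d$ in $\ell_1$ norm to the sizes and sums. Each of the $(J+1)T$ rounds thus has sensitivity at most $4\sqrt d$, and the algorithm is $\varepsilon$-DP.

**Analysis of Accuracy:** Fix optimal centers for $Z$, and let $b_s$ count the points farther than $s$ from all of them. Put $\eta_0=(d+1)\lambda\,(1+\ln(M(d+1)))$.

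**Lemma A.1.** *Conditioned on the past, a round at scale $s$ that starts with $|P|=u$ deletes at least $(u-2b_s)/Q^2-4\eta_0/s$ points in expectation.*

*Proof.* We may assume $u>2b_s$. Consider three random variables.

- Let $H$ be the largest true bucket size. Some optimal center has at least $u/(2k)$ points of $P$ within distance $s$. Applying (3) to that center's bucket gives $\mathbb EH\ge u/(2kQ)\ge6u/Q^2$.
- Let $\Phi$ be the sum of $(\|x-y\|/s-16)_+$ over ordered pairs of points of $P$ in the same bucket. Only pairs with $t=\|x-y\|/s>16$ contribute, and always $t\le2/s\le4m$. By (3), each such pair contributes at most $t^{1-\ell}+t/M\le17/Q^4$ in expectation. By Jensen's inequality, $\mathbb E\sqrt\Phi\le5u/Q^2$.
- Let $\eta$ be the maximum, over buckets, of the $\ell_1$ norm of the bucket's $d+1$ noise values. The expected maximum of $N$ exponential variables of mean $\lambda$ is at most $\lambda(1+\ln N)$, so $\mathbb E\eta\le\eta_0$.

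It suffices to show that the round always deletes at least $H-\sqrt\Phi-4\eta/s$ points.

The chosen bucket $A$ satisfies $|A|\ge H-2\eta$. If $|A|\le2\eta/s$, then $H\le4\eta/s$ and there is nothing to prove. Otherwise, let $a$ be the true mean of $A$, and let $\xi$ and $\zeta$ be the noise on its sum and size. Since $\|a\|\le1$,
$$\|\hat a-a\|=\frac{\|\xi-\zeta a\|}{|A|+\zeta}\le\frac{\eta}{|A|-\eta}\le s .$$
A point $x\in A$ that is not deleted therefore satisfies
$$\sum_{y\in A}\|x-y\|\ge|A|\cdot\|x-a\|>17s\,|A|,$$
so the pairs $(x,y)$ with $y\in A$ contribute at least $|A|$ to $\Phi$. If $N$ points of $A$ survive, then $N^2\le N|A|\le\Phi$. Hence at least $|A|-\sqrt\Phi\ge H-2\eta-\sqrt\Phi$ points are deleted. $\square$

By Lemma A.1, one round takes $\mathbb E[\,|P|-2b_s-4Q^2\eta_0/s\,]$ to at most $1-Q^{-2}$ times its previous value. Its initial value is at most $m$. So the number $u_s$ of points left after the $T$ rounds at scale $s$ satisfies
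$$\mathbb Eu_s\le2b_s+4Q^2\eta_0/s+1 .$$

Points within $18\cdot2^{-J}$ of $F$ cost at most $18^p$ in total. For any other point $x$, take the largest scale $s$ with $\mathrm{dist}(x,F)>18s$. Since $0\in F$, we have $s<1$, and so $\mathrm{dist}(x,F)\le36s$. Moreover, $x$ is counted in $u_s$. Summing a geometric series for each point gives $\sum_ss^pb_s\le2\,\mathrm{OPT}(Z)$. Therefore
$$\mathbb E\,\mathrm{cost}(Z;F)\le18^p+\sum_s(36s)^p\,\mathbb Eu_s\le O(1)\cdot\mathrm{OPT}(Z)+O\big((J+1)Q^2\eta_0\big).$$

The last term is $\mathrm{poly}(k,d,\log m,1/\varepsilon)$. By Markov's inequality, the cost is at most twice this bound with probability at least $1/2$. Finally, take the union of $L=\lceil\log_2(1/\beta)\rceil$ independent runs, each with privacy parameter $\varepsilon/L$. The union is $\varepsilon$-DP and costs no more than the best run. This proves Theorem 2.3. $\square$
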